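# Bracket Dimension and the Evaluation Complexity of Computer Model Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many runs of a computer model are needed to calibrate $d$ parameters against $m$ outputs when signed residuals are observed. The mean residual has Hölder smoothness $s$ and lies within a fixed distance of an arbitrary pilot metamodel. The cost is governed by one integer $k$, the least dimension of a region in which the pilot guarantees a root, with $k=d+1$ if it guarantees none. For $k\ge2$, accuracy $\varepsilon$ takes order $\varepsilon^{-(k-1)/s}$ exact evaluations and, up to one logarithm, order $\varepsilon^{-2-(k-1)/s}$ noisy ones. The lower bounds hold for all randomized adaptive methods. When a root is guaranteed, methods that see only the squared discrepancy lose at least one dimension. A single procedure attains all the upper bounds without knowing the pilot, the value of $k$, or whether a root exists. A value $k\le d$ occurs if and only if the homotopy group $\pi_{k-1}(S^{m-1})$ is nontrivial. Thus a guaranteed root makes the exponent independent of $d$ for one or two outputs, but not for three.

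## 1 Introduction

A computer model must usually be calibrated to observations before it can support decisions [2, 3]. Runs are expensive and often noisy, so the search for parameters is commonly guided by a metamodel [4]. Jeon and Shashaani [1] propose to fit that metamodel to a signed residual. They average the residual over the outputs, search between points of opposite sign, and report faster convergence than under discrepancy minimization.

Their analysis bounds the error introduced by averaging, but does not count evaluations. This leaves three questions. How many evaluations do signs save? What remains of the saving when all outputs must be matched? What does root finding cost if no root exists? This paper answers these questions for every number of parameters and outputs.

### 1.1 Problem Statement

Let $\Theta=[0,1]^d$, and write $|\cdot|$ for the Euclidean norm. An evaluation at $\theta\in\Theta$ returns
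$$R(\theta)=r(\theta)+\sigma\xi\in\mathbb R^m,$$
where $\sigma\ge0$ and $\xi$ is a fresh standard Gaussian vector. Since $\mathbb E|R(\theta)|^2=|r(\theta)|^2+m\sigma^2$, least squares calibration is the problem
$$\min_{\theta\in\Theta}|r(\theta)|.\tag{P}$$
We call $\theta$ *$\varepsilon$-optimal* if $|r(\theta)|\le\min_\Theta|r|+\varepsilon$.

**Assumption 1 (Regularity Conditions on the Residual).**

(a) For some $s>0$, the derivatives of $r$ of order at most $q=\lceil s\rceil-1$ are bounded by $L$, and those of order $q$ are $(s-q)$-Hölder with constant $L$.

(b) $\|r-p\|_\infty\le\gamma$ for a known continuous *pilot* $p:\Theta\to\mathbb R^m$ and a known $\gamma>0$.

The pilot may be a low-fidelity model or a metamodel fitted to an initial design. Let $\mathcal C(p,\gamma)$ be the class defined by Assumption 1. Let $T^*(\varepsilon)$ be the least $T$ such that some randomized adaptive procedure, using at most $T$ evaluations, returns an $\varepsilon$-optimal point with probability at least $2/3$ for every $r\in\mathcal C(p,\gamma)$.

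### 1.2 Brackets and Root Finding

For a scalar residual, a segment whose endpoints have opposite signs contains a root of every nearby function. The following definition extends this to vectors.

**Definition 1 (Margins and Bracket Dimension).** For a compact polyhedron $K\subset\Theta$, let
$$\operatorname{rob}(p;K)=\inf\Big\{\sup_K|g-p|\ :\ g:K\to\mathbb R^m\setminus\{0\}\text{ continuous}\Big\}.$$
The $j$-th *margin* is $\gamma_j(p)=\sup\{\operatorname{rob}(p;K):\dim K\le j\}$ for $0\le j\le d$, and $\gamma_{d+1}(p)=\infty$. The pair $(p,\gamma)$ has *bracket dimension* $k$ if
$$\gamma_{k-1}(p)<\gamma<\gamma_k(p).$$

The margins are nondecreasing in $j$ and 1-Lipschitz in $p$, and $\gamma_0=0$. The bracket dimension is therefore defined for all but at most $d$ values of $\gamma>0$. If $k\le d$, some $k$-dimensional polyhedron contains a root of every $r\in\mathcal C(p,\gamma)$. We call it a *bracket*. The case $k=d+1$ includes every pilot without a root.

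### 1.3 Evaluation Complexity and Root Finding

The closest results concern Brouwer fixed points. Hirsch, Papadimitriou and Vavasis [5] and Chen and Deng [6] established the deterministic order $\varepsilon^{-(d-1)}$ for $d\ge2$. Chen and Teng [7] proved the randomized lower bound. A formulation in terms of roots appears in [8]. These results correspond to $k=m=d$, $s=1$ and $\sigma=0$. The extreme cases $k=1$ and $k=d+1$ are versions of noisy bisection [9] and noisy global optimization [10].

The quantity $\operatorname{rob}$ is the robustness of a root studied by Franek and Krčál [11], who related it to extending maps into spheres. The margins $\gamma_m$ and $\gamma_{m+1}$ are continuous analogues of the persistence of the primary and secondary obstructions in [12]. Those papers decide whether a given function has a robust root. To our knowledge, the number of evaluations needed to locate such a root has not previously been tied to these obstructions.

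Our proofs use several earlier ideas. The algorithm bisects faces, as in fixed-point computation [6]. The lower bound routes paths along coordinate lines as in [7], and compares instances by a Gaussian version of Aaronson's relational adversary [13]. We encode sphere-valued maps by cochains as in computational homotopy theory [14], where Serre's finiteness theorem has been used to obtain decidability [19]. Choosing the finite cochains uniformly at random imitates the standard argument for Tseitin parity problems.

### 1.4 Contributions and Paper Organization

We make three contributions. First, we determine $T^*(\varepsilon)$ around every pilot, up to constants without noise and up to one logarithm with noise, and separate it from the cost of discrepancy minimization. Second, we classify the exponents that occur. Third, we give one procedure that attains all of them and loses only a constant factor in the rootless case.

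Section 2 states the complexity results, and Section 3 presents the procedure. Section 4 develops the tools for the lower bound. Section 5 concludes. The longer proofs are in the appendices.

### List of Notations

| Symbol | Meaning |
|---|---|
| $N_k(\varepsilon)$ | $\log(1/\varepsilon)$ for $k=1$, and $\varepsilon^{-(k-1)/s}$ for $k\ge2$ |
| $\nu$ | $1+\sigma^2/\varepsilon^2$ |
| $K_h^j$ | union of the closed $j$-dimensional faces of the cubical grid of mesh $h$ on $\Theta$ |
| $\operatorname{osc}_p(h)$ | largest distance between $p(\theta)$ and $p(\theta')$ with $\Vert\theta-\theta'\Vert_\infty\le h$ |
| $\delta$ | coboundary operator |
| $c,C$ | positive constants independent of $\varepsilon$ and $\sigma$ |

## 2 Evaluation Complexity of Calibration

**Theorem 1 (Evaluation Complexity).** *Let $(p,\gamma)$ have bracket dimension $k$, and let $s>0$. There is $L_0$ such that, for each $L\ge L_0$, there are $c,C,\varepsilon_0>0$ with*
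$$c\,N_k(\varepsilon)\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\ \le\ T^*(\varepsilon)\ \le\ C\,N_k(\varepsilon)\Big(1+\frac{\sigma^2}{\varepsilon^2}\log\frac1\varepsilon\Big)$$
*for all $0<\varepsilon\le\varepsilon_0$ and all $\sigma\ge0$.*

The upper bound follows from Theorem 5, and the lower bound is proved in Appendix C. For fixed $\sigma>0$, the best accuracy obtainable from $T$ evaluations is thus $T^{-s/(2s+k-1)}$, up to logarithmic factors.

The next result shows that the signs are responsible for the last dimension saved.

**Theorem 2 (Cost of Discarding Signs).** *In the setting of Theorem 1, suppose $k\le d$. A procedure that observes only $|R(\theta)|^2$ needs at least*
$$c\,\varepsilon^{-k/s}(1+\sigma^2/\varepsilon^2)$$
*evaluations to succeed with probability $2/3$ throughout $\mathcal C(p,\gamma)$.*

For the proof, see Appendix D. When $\sigma=0$ and $s\le1$, this order is attained by evaluating an $(\varepsilon/L)^{1/s}$-net of a bracket.

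We next identify the possible bracket dimensions. Here $\pi_0$ is called nontrivial when the space is disconnected.

**Proposition 3 (Attainable Bracket Dimensions).** *Let $1\le k\le d$. Some pair $(p,\gamma)$ has bracket dimension $k$ if and only if $\pi_{k-1}(S^{m-1})$ is nontrivial.*

For the proof, see Appendix A.

**Corollary 4 (Dependence on the Number of Outputs).**

*(a) Always $k\ge\min(m,d+1)$.*

*(b) If $m\le2$, then $k\in\{m,d+1\}$.*

*(c) If $m=3$, every $k$ with $3\le k\le d$ occurs.*

*Proof.* The group $\pi_j(S^{m-1})$ is trivial for $j<m-1$. If $m\le2$, it is also trivial for $j>m-1$. Finally, $\pi_j(S^2)\ne0$ for all $j\ge2$ [18]. ∎

Part (a) explains the limits of averaging. If the averaged residual changes sign, its root can be approximated with $O(\log(1/\varepsilon))$ design points. For $m\ge2$, no method solves (P) at that speed.

For an example of part (c), take the Hopf map
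$$p(z_1,z_2)=(2z_1\bar z_2,\ |z_1|^2-|z_2|^2)\in\mathbb R^3$$
on $[-1,1]^4\subset\mathbb C^2$. As in Appendix A, $\gamma_3=0$ and $\gamma_4\ge1$. For $\gamma<1$, every admissible residual has a root, yet finding an approximate one takes order $\varepsilon^{-3/s}$ exact evaluations. Around the projection onto three coordinates, the order is $\varepsilon^{-2/s}$.

## 3 Calibration with Bracketing Strategy

### 3.1 Metamodels on Faces

Let $w$ be a power of $1/2$. To *fit* a metamodel $\hat r$ on a union of grid faces of dyadic side $h$, divide them into cubes of side $\min(h,w)$. On each cube use tensor-product interpolation of degree $\lceil s\rceil$ at equally spaced nodes, including the corners. The value at a node is the mean of $n_0$ fresh replications. Adjacent cubes share their common nodes, so $\hat r$ is continuous.

Interpolation reproduces the Taylor polynomial of $r$. Hence, for a constant $C_1=C_1(d,m,s)$,
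$$\sup|\hat r-r|\le C_1\big(Lw^s+\text{largest error at a node}\big).\tag{1}$$
We take the largest $w\le1$ with $C_1Lw^s\le\varepsilon/8$. A $j$-face of side $h$ then needs $O(1+(h/w)^j)$ nodes.

### 3.2 Search Space Reduction

Call a face $Q$ *essential* for $g$ if $g$ has no zero on $\partial Q$ and $g|_{\partial Q}$ has no zero-free continuous extension to $Q$. For $\dim Q=m=1$ this means a sign change. For $\dim Q=m\ge2$ it means nonzero degree.

**Algorithm 1 (Bracket search in dimension $j$, $1\le j\le d$).**

1. Set $h=1$, and let $\mathcal A$ consist of all $j$-faces of $\Theta$.
2. Fit $\hat r$ on the boundaries of the faces in $\mathcal A$.
3. If $\min|\hat r|\le\varepsilon/2$ there, return a minimizer.
4. If some $Q\in\mathcal A$ is essential for $\hat r$, replace $\mathcal A$ by the $2^j$ subcubes of $Q$ of side $h/2$. Otherwise replace it by all $j$-faces of the grid of mesh $h/2$.
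5. Halve $h$ and go to step 2.

### 3.3 Adapting to Rootless Scenarios

The *full search* fits $\hat r$ on all of $\Theta$ and returns a minimizer of $|\hat r|$. The *combined procedure* runs the full search and the $d$ bracket searches in rotation, one node at a time, and returns the first answer.

**Theorem 5 (Adaptive Upper Bound).** *Let $r$ satisfy Assumption 1(a), let $0<\varepsilon,\alpha\le1/2$, and take*
$$n_0=\big\lceil1+C\sigma^2\varepsilon^{-2}\log(1/(\alpha\varepsilon))\big\rceil$$
*with $C=C(d,m,s,L)$ sufficiently large. The combined procedure never uses more than $d+1$ times the $O(n_0N_{d+1}(\varepsilon))$ evaluations of the full search. With probability at least $1-\alpha$:*

*(a) its output is $\varepsilon$-optimal;*

*(b) whenever $k\le d$ and $\gamma_k(r)\ge\tau>0$, it uses at most $C_\tau n_0N_k(\varepsilon)$ evaluations, where $C_\tau$ depends only on $d,m,s,L,\tau$.*

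For the proof, see Appendix B. If $k\le d$, every $r\in\mathcal C(p,\gamma)$ has $\gamma_k(r)\ge\gamma_k(p)-\gamma>0$. Taking $\alpha=1/3$ and stopping at the stated budget gives the upper bound of Theorem 1.

## 4 Tools for the Lower Bound

The lower bound hides the root set, which has codimension $k$, by translating it along a long path. Moving a root set changes the direction of the residual along the way. These changes must stay uniformly bounded and must not reveal the order in which they were made. This section supplies the three tools needed.

### 4.1 Comparison of Residuals

Let $\mathbb P_r$ be the law of the observations and output of a procedure that uses at most $T$ evaluations. Let $n_D$ count its evaluations in a set $D$.

**Lemma 6 (Indistinguishability).** *Let $r,r'$ be bounded measurable functions with $|r-r'|\le8\varepsilon$, and suppose $r=r'$ outside $D$. Then*
$$\operatorname{TV}(\mathbb P_r,\mathbb P_{r'})\le6\sqrt{\mathbb E_r[n_D]/\nu}.$$

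*Proof.* Put $x=\mathbb E_r[n_D]$. Under common random numbers the two runs agree until the first evaluation in $D$. So $\operatorname{TV}\le\min(1,x)\le\sqrt x$, which suffices if $\sigma\le\varepsilon$. If $\sigma>\varepsilon$, the chain rule bounds the relative entropy by $32\varepsilon^2x/\sigma^2$. Pinsker's inequality gives $\operatorname{TV}\le4\varepsilon\sqrt x/\sigma\le4\sqrt{2x/\nu}$. ∎

We record one consequence. Suppose $r_1,\dots,r_M$ differ from $r_0$ by at most $8\varepsilon$, and only on the respective sets $D_1,\dots,D_M$. Suppose each point lies in at most $C$ of these sets. If the output lies in $D_j$ with $\mathbb P_{r_j}$-probability at least $2/3$ for every $j$, then averaging Lemma 6 gives
$$\frac23\le\frac CM+6\sqrt{\frac{CT}{M\nu}}.\tag{2}$$
For large $M$, this forces $T\ge cM\nu$.

### 4.2 Flows with a Hidden Endpoint

Let $k\ge2$ and $\ell\ge4$, and consider the grid graph $V=\{0,\dots,\ell-1\}^k$. The *anchors* are the $N=\ell^{k-1}$ vertices whose coordinates sum to $0$ modulo $\ell$. Every axis-parallel line contains exactly one anchor.

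The *route* $P(x,y)$ goes from $x$ to $y$ by correcting coordinates $1,\dots,k$ in order. It *uses* the $k$ lines
$$(y_1,\dots,y_{j-1},\,*\,,x_{j+1},\dots,x_k),\qquad 1\le j\le k,$$
including those along which it does not move.

A *configuration* $X$ consists of an anchor $e$, called its *end*, and a bijection $x\mapsto y^x$ from the anchors other than $e$ to the anchors other than $0$. Its *flow* is the integer 1-chain
$$F_X=\sum_{x\ne e}P(x,y^x),\qquad \partial F_X=[e]-[0].$$
The configuration is *admissible* if no line is used by more than $4k$ of its routes. In that case $|F_X|\le4k$ on every edge.

A *move* chooses $x\ne e$ and replaces $P(x,y^x)$ by $P(e,y^x)$. The new end is $x$, and the move can be undone by another move. Configurations related by a move are *neighbors*.

**Lemma 7 (Spread of a Random Move).** *Let $(X,X')$ be a uniformly random ordered pair of admissible neighbors. Let $P$ be the deleted route and $P'$ the inserted route. For every $v\in V$,*
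$$\Pr(v\in P\mid X)\le8k^2/N,\qquad\Pr(v\in P'\mid X')\le8k^2/N.$$

*Proof.* The configuration with $e=0$ and $y^x=x$ is admissible. Fix any admissible $X$, and call a line full if $4k$ routes use it.

Consider the lines of direction $j$ whose last $k-j$ coordinates agree with those of $e$. A route can use such a line only if its start has these coordinates, and there are $\ell^{j-1}$ such anchors. So at most $\ell^{j-1}/(4k)$ of these lines are full. Each is used by $P(e,y)$ for exactly $\ell^{k-j}$ anchors $y$.

Summing over $j$, at most $N/4$ moves violate admissibility. Thus $X$ has at least $N-1-N/4\ge N/2$ admissible neighbors, each deleting a different route. Given $X$, the neighbor $X'$ is uniform among them. A vertex lies on $k$ lines and hence on at most $4k^2$ routes. This proves the first bound, and the second follows by symmetry. ∎

### 4.3 A Cochain Model of the Sphere

Let $m\ge2$. All cochains are normalized, and the simplices of each complex have compatibly ordered vertices. An *integer part* on a complex is a pair of integer cochains $(a,b)$, of degrees $m-1$ and $2m-3$, such that
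$$\delta a=0,\qquad\begin{cases}\delta b=a\smile a,&m\text{ odd},\\ b=0,&m\text{ even}.\end{cases}\tag{3}$$
Let $E_1$ be the simplicial set whose $i$-simplices are the integer parts on the standard $i$-simplex.

**Lemma 8 (Finite Tower over the Integer Part).** *There are finite abelian groups $G_j$, simplicial sets $E_j$, and cocycles $\kappa_j\in Z^{j+1}(E_{j-1};G_j)$, for $j\ge2$, with the following properties. A simplex of $E_j$ is a simplex $x$ of $E_{j-1}$ together with a $G_j$-valued $j$-cochain $c_j$ on the standard simplex satisfying $\delta c_j=x^*\kappa_j$. The inverse limit $E$ is a Kan complex, and $|E|\simeq S^{m-1}$.*

*Proof.* For even $m$, $E_1$ is the standard $K(\mathbb Z,m-1)$. For odd $m$, it is the homotopy fiber of the cup square $K(\mathbb Z,m-1)\to K(\mathbb Z,2m-2)$. If $m=2$, take all $G_j=0$.

Let $m\ge3$. The rational cohomology of $K(\mathbb Z,n)$ is an exterior algebra on one generator for odd $n$, and a polynomial algebra on one generator for even $n$. Hence $H^*(E_1;\mathbb Q)=\mathbb Q[a]/(a^2)$. For odd $m$ this uses the Serre spectral sequence, in which the fiber class transgresses to $a^2$.

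A generator $S^{m-1}\to|E_1|$ of $\pi_{m-1}$ is therefore an isomorphism on rational cohomology, and also on $\pi_2$. Both spaces are simply connected with finitely generated homotopy groups. By Serre's form of the Whitehead theorem [15], the homotopy fiber is simply connected with finite homotopy groups $G_j$.

A map between simply connected spaces has a Moore–Postnikov tower of principal fibrations, here with fibers $K(G_j,j)$ [16, Theorem 4.71]. Simplicially, each stage is the pullback of the coboundary fibration from $j$-cochains to $(j+1)$-cocycles along a cocycle $\kappa_j$ representing its Postnikov invariant [17, §§23–25]. This is the asserted tower. ∎

A *labeling* of a finite complex $W$ is a simplicial map $W\to E$. Equivalently, it is an integer part together with cochains $c_j\in C^j(W;G_j)$ that satisfy the successive equations of Lemma 8.

**Lemma 9 (Equal Numbers of Extensions).** *Let the inclusion $W'\subset W$ of finite complexes be a homotopy equivalence, and fix an integer part on $W$. Every labeling of $W'$ with the restricted integer part has the same finite, positive number of extensions to $W$ with the fixed integer part.*

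*Proof.* Extend $c_2,c_3,\dots$ in turn. At stage $j$ we must solve $\delta c_j=\kappa$, where $\kappa$ is a cocycle on $W$ and a solution is prescribed on $W'$. Let $\tilde c$ extend that solution by zero. Then $\kappa-\delta\tilde c$ is a relative cocycle. It is a relative coboundary because $H^{j+1}(W,W';G_j)=0$. The solutions thus form a coset of $Z^j(W,W';G_j)$, whose size does not depend on earlier choices. ∎

## 5 Conclusion

The cost of calibration around a pilot is determined by the least dimension of a bracket. A guaranteed root reduces the search from $d$ dimensions to $k$, and signed observations reduce it to $k-1$. One procedure obtains this saving without knowing whether it is available.

Three limitations remain. First, the noisy bounds differ by a factor $\log(1/\varepsilon)$, which we have not removed. Second, the lower bounds concern fixed dimensions, sufficiently large $L$, and values of $\gamma$ other than the margins. Additional structure, such as monotonicity, can permit faster methods [8]. Finally, we count evaluations only. For faces of dimension greater than $m$, step 4 of Algorithm 1 is a homotopy computation and may be expensive.

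## Appendix A. Proof of Attainable Bracket Dimensions

**Lemma 10 (Margins on a Grid).** *Let $1\le k\le d$.*

*(a) $\gamma_k(p)\le\operatorname{rob}(p;K_h^k)+\operatorname{osc}_p(h)$.*

*(b) Suppose $g$ is continuous and zero-free on $K_h^{k-1}$, with $|g-p|\le t$. If no $k$-face is essential for $g$, then $\gamma_k(p)\le t+3\operatorname{osc}_p(h)$.*

*Proof.* (a) Let $\dim K\le k$. In the faces of dimensions $d,d-1,\dots,k+1$ in turn, project radially from an interior point missed by the current image of $K$. Such points exist because that image has finite $k$-dimensional measure. The resulting map $\psi:K\to K_h^k$ moves each coordinate by at most $h$. If $g$ is zero-free on $K_h^k$, then $g\circ\psi$ is zero-free on $K$, and
$$|g\circ\psi-p|\le\sup|g-p|+\operatorname{osc}_p(h).$$

(b) Let $Q$ be a $k$-face, $\theta\in Q$, and $\eta>0$. Then $g(\partial Q)$ lies in the open ball $B$ of radius $t+\operatorname{osc}_p(h)+\eta$ about $p(\theta)$. Either $B\setminus\{0\}$ is convex, or its inclusion into $\mathbb R^m\setminus\{0\}$ is a homotopy equivalence. In both cases $g$ extends over $Q$ with values in $B\setminus\{0\}$. Hence $\operatorname{rob}(p;K_h^k)\le t+2\operatorname{osc}_p(h)$, and (a) applies. ∎

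*Proof of Proposition 3.* If $\pi_{k-1}(S^{m-1})$ is trivial, no $k$-face is ever essential. Apply Lemma 10(b) with any $t>\gamma_{k-1}(p)$ and let $h\to0$. This gives $\gamma_k(p)=\gamma_{k-1}(p)$.

Otherwise, let $f:S^{k-1}\to S^{m-1}$ not be null-homotopic. For $\theta\in\mathbb R^d$ put
$$x=(\theta_1-\tfrac12,\dots,\theta_k-\tfrac12),\qquad p(\theta)=|x|f(x/|x|),$$
with $p=0$ where $x=0$. The face $[0,1]^k\times\{0\}$ is essential for every $g$ with $\|g-p\|_\infty<1/2$. So $\gamma_k(p)\ge1/2$.

If $\dim K<k$, the image of $K$ under $\theta\mapsto x$ has empty interior. Arbitrarily small translates of $p$ are then zero-free on $K$. So $\gamma_{k-1}(p)=0$. ∎

## Appendix B. Proof of the Adaptive Upper Bound

The full search stops after a deterministic number $M=O(\varepsilon^{-d/s})$ of nodes. The combined procedure therefore uses at most $(d+1)M$ nodes. Conditionally on the past, each node error is Gaussian with covariance $\sigma^2I/n_0$. By a union bound, all node errors are at most $\varepsilon/(8C_1)$ with probability at least $1-\alpha$. We work on this event. By (1), every completed fit has error at most $\varepsilon/4$.

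An answer from a bracket search has $|r|\le3\varepsilon/4$. An answer from the full search has $|r|\le\min|r|+\varepsilon/2$. This proves (a).

For (b), consider the search in dimension $k$. Whenever it passes step 3, we have $|\hat r|>\varepsilon/2$ on the fitted set. There $|r|>\varepsilon/4$, and the segment from $r$ to $\hat r$ avoids zero. So $r$ and $\hat r$ have the same essential faces.

Since $\operatorname{osc}_r(h)\le CLh^{\min(s,1)}$, there is a dyadic $h_0=h_0(d,m,s,L,\tau)$ with $3\operatorname{osc}_r(h_0)<\tau$. We claim that step 4 finds an essential face at every mesh $h\le h_0$.

- If $\mathcal A$ contains all $k$-faces, this follows from Lemma 10(b) with $g=p=r$ and $t=0$.
- If $\mathcal A$ subdivides an essential face, one of its members is essential. Otherwise their zero-free extensions would combine into one for the parent.

Thus $|\mathcal A|=2^k$ for all $h<h_0$.

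An essential face contains a root of $r$, while $|r|>\varepsilon/4$ on its boundary. This forces $\operatorname{osc}_r(h)>\varepsilon/4$, so there are $O(\log(1/\varepsilon))$ levels. The boundedly many levels with $h\ge h_0$ use $O(w^{-(k-1)})$ nodes. Each later level uses $O(1+(h/w)^{k-1})$ nodes. Summing over the levels gives $O(N_k(\varepsilon))$. The rotation multiplies this by at most $d+1$. ∎

## Appendix C. Proof of the Lower Bound in Theorem 1

Throughout, $\varepsilon$ is sufficiently small. All residuals constructed below have Hölder norm bounded independently of $\varepsilon$. That bound defines $L_0$.

### C.1 Reductions and Extreme Cases

We may assume that $p$ is a polynomial. Indeed, if $\|\tilde p-p\|_\infty\le\eta$ with $\eta$ small, then $(\tilde p,\gamma-\eta)$ has the same bracket dimension and defines a smaller class.

**The case $k=d+1$.** There is a smooth zero-free $g$ with $\|g-p\|_\infty<\gamma$. Let $\theta^*$ minimize $|g|$. Compose $g$ with a smooth self-map of $\Theta$ that is uniformly close to the identity and equals $\theta^*$ near $\theta^*$. The result $r_0$ satisfies $\|r_0-p\|_\infty<\gamma$ and $|r_0|\ge|g(\theta^*)|$, and equals $g(\theta^*)$ on a fixed cube.

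In that cube place $M\asymp\varepsilon^{-d/s}$ smooth bumps $\beta_j\ge0$ of height one and width $\varepsilon^{1/s}$, with disjoint supports $D_j$. Put
$$r_j=r_0-2\varepsilon\beta_j\,g(\theta^*)/|g(\theta^*)|.$$
Every $\varepsilon$-optimal point of $r_j$ lies in $D_j$. By (2), $T\ge c\nu\varepsilon^{-d/s}$.

**Reduction when $k=m\le d$.** Choose $R_0>\gamma$ with $p(\Theta)\subset Q=[-R_0,R_0]^m$. The identity pilot on $Q$ has $\gamma_{m-1}=0$ and $\gamma_m\ge R_0$, as in Appendix A.

If $\|\Phi-\mathrm{id}\|_\infty\le\gamma$, then $r=\Phi\circ p$ is within $\gamma$ of $p$, and its Hölder norm is at most a constant times that of $\Phi$. This $r$ has a root because $\gamma<\gamma_m(p)$. An $\varepsilon$-optimal $\theta$ therefore satisfies $|\Phi(p(\theta))|\le\varepsilon$. Each evaluation of $r$ is one evaluation of $\Phi$. So it suffices to treat the identity pilot with $d=m$, up to rescaling the cube.

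**The case $k=m=d=1$.** Let $w=\varepsilon^{1/s}$, and take $M\asymp1/w$ points $\theta_j\in[-\gamma/4,\gamma/4]$ at spacing $3w$. Put
$$r_j(\theta)=\chi(|\theta|)\theta+2\varepsilon\beta\big((\theta-\theta_j)/w\big).\tag{4}$$
Here $\chi$ and $\beta$ are smooth and nondecreasing. The function $\chi$ rises from $0$ to $1$ on $[\gamma/2,3\gamma/4]$, and $\beta$ rises from $-1$ to $1$ on $[-1,1]$.

Outside $[\theta_j-w,\theta_j+w]$ we have $|r_j(\theta)|=\chi(|\theta|)|\theta|+2\varepsilon$. A successful output therefore identifies $j$. At any fixed $\theta$, the $r_j(\theta)$ take at most three values, all in an interval of length $4\varepsilon$. One evaluation thus gives at most $\min(\log3,2\varepsilon^2/\sigma^2)$ nats about a uniformly random $j$. Fano's inequality gives $T\ge c\nu\log(1/\varepsilon)$.

By Corollary 4(a) and (b), the remaining cases are
$$\text{(I)}\quad 2\le m<k\le d,\qquad\qquad\text{(II)}\quad 2\le m=k=d.$$

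### C.2 The Fixed Part of the Residual

Choose $\gamma_{k-1}(p)<t_0<t_1<t_2<t_3<\gamma$. Fix a *coarse* mesh $h$ with $\operatorname{osc}_p(h)<t_1-t_0$. Let $A$ be the union of the closed coarse cubes that meet $\{|p|\ge t_1\}$, and put
$$Y=K_h^{k-1}\cup A.$$
Then $|p|>t_0$ on $A$.

There is a zero-free map on $K_h^{k-1}$ within $t_0$ of $p$. On $A\cap K_h^{k-1}$, the segment from this map to $p$ avoids zero. By the homotopy extension property, $p/|p|$ extends from $A$ to a map $g:Y\to S^{m-1}$.

We triangulate cubical grids by Kuhn's rule: the simplices are the coordinatewise increasing chains of vertices of a grid cube. Fix a homotopy equivalence $\Psi:|E|\to S^{m-1}$. By approximation relative to the boundary, one skeleton at a time, we may take $\Psi$ to be Lipschitz on each simplex. Since $E$ is Kan, there is a labeling $f$ of the coarse complex $Y$ with $\Psi\circ|f|\simeq g$.

Extend the integer part $(a,b)$ of $f$ to coarse cochains on $\Theta$ as follows. In both cases extend $b$ by zero.

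- In case (I), the cubical pair $(\Theta,Y)$ has no cells of dimension $m$, so $H^m(\Theta,Y;\mathbb Z)=0$. Extend $a$ to a cocycle. Put $\omega=\delta b-a\smile a$ for odd $m$, and $\omega=0$ for even $m$.
- In case (II), extend $a$ by zero and put $\omega=\delta a$.

In both cases $\omega$ is a cocycle that vanishes on $Y$. None of these choices depends on $\varepsilon$.

### C.3 Shifted Rounding Maps

Choose a *fine* mesh $w\asymp\varepsilon^{1/s}$ with $h/w$ an odd integer. A *shift* is a point $z\in w\mathbb Z^d\cap[0,h/4]^d$. A *step* is a pair of shifts that differ by $w$ in one coordinate and agree in the others.

The *ramps* of $z$ in coordinate $i$ are the open intervals of length $w$ centered at the points of $h(\mathbb Z+\frac12)+z_i$. Their endpoints lie in $w\mathbb Z$. The ramps of a step are the convex hulls of the corresponding ramps of its two shifts.

Let $\zeta$ be a shift or a step. Define $\rho_\zeta:\Theta\to\Theta$ coordinatewise as the continuous map that fixes $h\mathbb Z$, is linear on each ramp, and is constant between ramps. Put
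$$W_\zeta=\rho_\zeta^{-1}(Y).$$
For a shift $z$, the map $\rho_z$ is simplicial and order-preserving from the fine triangulation to the coarse one.

**Lemma 11 (Properties of Shifts).**

*(a) $W_\zeta$ is a fine subcomplex. A point outside it has at least $k$ coordinates in ramps of $\zeta$.*

*(b) For a step $(z,z')$, we have $Y\subset W_{z,z'}\subset W_z$ and $W_{z,z'}\subset W_{z'}$. These inclusions are homotopy equivalences.*

*(c) There are fine integer cochains $H_{z,z'}=-H_{z',z}$, bounded by a constant and vanishing on $W_{z,z'}$, with*
$$\delta H_{z,z'}=\rho_{z'}^*\omega-\rho_z^*\omega.$$

*Proof.* Let $Q_\zeta(\theta)$ be the smallest closed coarse face containing $\rho_\zeta(\theta)$. Then $\theta\in W_\zeta$ exactly when $Q_\zeta(\theta)\subset Y$. This face is constant on open fine simplices. Its dimension is the number of coordinates of $\theta$ in ramps. Since $W_\zeta$ is closed and $Y\supset K_h^{k-1}$, part (a) follows.

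The face $Q_\zeta(\theta)$ lies in the smallest coarse face containing $\theta$, and widening a ramp can only enlarge it. This gives the inclusions in (b). Along the segment $\theta_t=(1-t)\theta+t\rho_\zeta(\theta)$ we have $Q_\zeta(\theta_t)\subset Q_\zeta(\theta)$. The homotopy $\theta_t$ thus preserves $W_\zeta$. It also preserves $Y$, and it ends by mapping $W_\zeta$ into $Y$. So $Y\subset W_\zeta$ is a homotopy equivalence, which proves (b).

For (c), order the step so that $\rho_z\le\rho_{z'}$ coordinatewise. Use the prism formula
$$H_{z,z'}(v_0,\dots,v_j)=\sum_{i=0}^j(-1)^i\,\omega(\rho_zv_0,\dots,\rho_zv_i,\rho_{z'}v_i,\dots,\rho_{z'}v_j).$$
Each list is a nondecreasing sequence of vertices of $Q_{z,z'}(\theta)$, where $\theta$ is interior to the fine simplex. It is therefore a coarse simplex, possibly degenerate. It lies in $Y$ if the fine simplex lies in $W_{z,z'}$. The coboundary identity is the usual prism identity, since $\delta\omega=0$. ∎

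### C.4 Labelings Associated with a Flow

Call $(z,H)$ a *state* if $H$ is an integer combination of the step cochains and $\delta H=\rho_z^*\omega-\rho_0^*\omega$. For a state, define
$$(a_H,b_H)=\begin{cases}(\rho_0^*a,\ \rho_0^*b+H)&\text{in case (I)},\\(\rho_0^*a+H,\ \rho_0^*b)&\text{in case (II)}.\end{cases}$$
This pair satisfies (3) on $W_z$, because $\rho_z^*\omega$ vanishes there:

- In case (I), $\delta a_H=0$. For odd $m$ we have $\delta b_H-a_H\smile a_H=\rho_z^*\omega$, and for even $m$ we have $H=0$.
- In case (II), $\delta a_H=\rho_z^*\omega$. For odd $m$, the second equation has degree $2m-2>d$ and is vacuous.

Since $H$ vanishes on $Y$, the pair agrees there with the integer part of $f\circ\rho_0$. Let $\mathcal L(z,H)$ be the set of labelings of $W_z$ with integer part $(a_H,b_H)$ that equal $f\circ\rho_0$ on $Y$. By Lemmas 9 and 11(b), this set is finite and nonempty.

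Now take a step $(z,z')$ and put $H'=H+H_{z,z'}$. The states $(z,H)$ and $(z',H')$ have the same integer part on $W_{z,z'}$. By Lemma 9, uniform elements of $\mathcal L(z,H)$ and $\mathcal L(z',H')$ restrict to the same uniform distribution on $W_{z,z'}$. They can therefore be coupled to agree there. Composing these couplings gives the following.

**Lemma 12 (Transport of Uniform Labelings).** *If one state is obtained from another by a sequence of steps, their uniform labelings can be coupled to agree on the intersection of the sets $W_{z,z'}$ over those steps.* ∎

We next embed the grid $V$ of Section 4.2 among the shifts. Let $\Lambda$ be the $d\times k$ matrix with entries $\Lambda_{ij}=i^{j-1}$. Any $k$ of its rows are linearly independent. Put
$$\ell=\Big\lfloor\frac{h}{4kd^{k-1}w}\Big\rfloor\asymp\varepsilon^{-1/s},\qquad z(v)=w\Lambda v.$$
For each edge $vv'$ of $V$, fix a coordinatewise monotone sequence of steps from $z(v)$ to $z(v')$, and sum its step cochains. Extend this assignment linearly to integer 1-chains, writing $F\mapsto H_F$. If $\partial F=[v]-[0]$, then $(z(v),H_F)$ is a state. We denote its set of labelings by $\mathcal L(F)$.

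With $C_0=d^{k-1}+2$, define
$$S(\theta)=\Big\{v\in V:\ \operatorname{dist}\big(\theta_i-z_i(v),\,h(\mathbb Z+\tfrac12)\big)\le C_0w\text{ for at least }k\text{ indices }i\Big\}.$$
As $z_i(v)$ ranges over $[0,h/4]$, at most one point of $h(\mathbb Z+\frac12)$ can be relevant for each $i$. The condition for index $i$ thus allows at most $2C_0+1$ values of $(\Lambda v)_i$. Any $k$ such values determine $v$, so
$$|S(\theta)|\le\binom dk(2C_0+1)^k.\tag{5}$$
The shifts along an edge at $v$ differ from $z(v)$ by at most $d^{k-1}w$ in each coordinate. Lemma 11(a) therefore gives:

**(Locality)** *If $v\notin S(\theta)$, every point of $\Theta$ within sup-norm distance $w$ of $\theta$ lies in $W_{z(v)}$, and lies in $W_{z,z'}$ for every step of every edge at $v$.*

From now on, let $\partial F=[v]-[0]$ and $|F|\le4k$. By Locality and (5), only boundedly many edges contribute to the value of $H_F$ on any one simplex. The integer parts of the labelings in $\mathcal L(F)$ are thus bounded independently of $F$ and $\varepsilon$.

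### C.5 From Labelings to Smooth Residuals

For $\lambda\in\mathcal L(F)$, put $u=\Psi\circ|\lambda|$ on $W_{z(v)}$. The integer part is bounded and the groups $G_j$ are finite. Hence $\lambda$ uses only a fixed finite collection of simplices of $E$, and $u$ is $C/w$-Lipschitz on each fine simplex.

Extend $u$ over the remaining simplices in order of dimension. Give each barycenter the value $0$, and interpolate linearly along segments to the boundary. Then $|u|\le1$, and $u$ is $C/w$-Lipschitz on $\Theta$.

On $A$, all these fields equal $\Psi\circ|f|\circ\rho_0$. This map is joined to $p/|p|$ by a sphere-valued homotopy $J(\theta,t)$ that is $C/w$-Lipschitz on each cube. To obtain it, first deform $\rho_0$ linearly to the identity, and then use a fixed Lipschitz homotopy from $\Psi\circ|f|$ to $p/|p|$.

Replace $u(\theta)$ on $A$ by $J(\theta,t(\theta))$, where $t(\theta)$ is $(|p(\theta)|-t_1)/(t_2-t_1)$ truncated to $[0,1]$. On cubes outside $A$ we have $|p|<t_1$, so the modified field is continuous and remains $C/w$-Lipschitz. It has unit length on $W_{z(v)}$, and equals $p/|p|$ where $|p|\ge t_2$. Its restriction to $A$ does not depend on $F$ or $\lambda$.

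Extend $u$ to $\mathbb R^d$ by nearest-point projection onto $\Theta$. Mollify it at radius $c_1w$, with a constant $c_1\le1$ small enough that the result $\bar u$ satisfies $|\bar u-u|\le1/2$.

Fix a smooth map $\Gamma$ from $\mathbb R^m$ to its closed unit ball with $\Gamma(y)=y/|y|$ for $|y|\ge1/2$. Fix a smooth nondecreasing cutoff $\chi$ that rises from $0$ to $1$ on $[t_2,t_3]$. Define
$$r_\lambda=\chi(|p|)\,p+4\varepsilon\,\Gamma(\bar u).\tag{6}$$
These residuals have three properties.

**(R1)** *Each lies in $\mathcal C(p,\gamma)$, and any two differ by at most $8\varepsilon$.* The $j$-th derivatives of $\Gamma(\bar u)$ are $O(w^{-j})$. The second term of (6) therefore has Hölder norm $O(\varepsilon w^{-s})=O(1)$. Also $|r_\lambda-p|\le t_3+4\varepsilon\le\gamma$.

**(R2)** *If $\theta$ is $\varepsilon$-optimal for $r_\lambda$, then $v\in S(\theta)$.* Suppose $v\notin S(\theta)$. Then $|u(\theta)|=1$, so $\Gamma(\bar u(\theta))$ is a unit vector with positive inner product with $u(\theta)$. The first term of (6) is a nonnegative multiple of $u(\theta)$. Hence $|r_\lambda(\theta)|\ge4\varepsilon$. But $r_\lambda$ has a root, since $\gamma<\gamma_k(p)$.

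**(R3)** *If two labelings agree on a subcomplex containing the $w$-neighborhood of $\theta$ in $\Theta$, their residuals agree at $\theta$.* This is immediate from the construction.

### C.6 Completion of the Proof

Draw $(X,X')$ as in Lemma 7, with deleted route $P$ and inserted route $P'$. The chain $F_{X'}-F_X$ is a walk from the end of $X$ to the end of $X'$, forward along $P'$ and backward along $P$.

Given $(X,X')$, use Lemma 12 along this walk to couple uniform labelings in $\mathcal L(F_X)$ and $\mathcal L(F_{X'})$. Let $r,r'$ be their residuals. The conditional law of $r$ depends only on $X$, and that of $r'$ depends only on $X'$. Put
$$D=\{\theta:S(\theta)\cap P\ne\emptyset\},\qquad D'=\{\theta:S(\theta)\cap P'\ne\emptyset\}.$$
By Locality and (R3), $r=r'$ outside $D\cup D'$.

Fix a procedure that succeeds with at most $T$ evaluations, and let $\hat\theta$ be its output. Given $X$, its run on $r$ is independent of $P$. Given $X'$, its run on $r'$ is independent of $P'$. Write $\mathbf E$ for the average over the construction. Lemma 7 and (5) give
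$$\mathbf E\,\mathbb E_r[n_D]\le\frac{CT}N,\qquad\mathbf E\,\mathbb E_{r'}[n_{D'}]\le\frac{CT}N,\qquad\mathbf E\,\mathbb P_r(\hat\theta\in D)\le\frac CN.\tag{7}$$

Let $r^\circ$ equal $r'$ on $D$ and $r$ elsewhere. It differs from $r$ only on $D$, and from $r'$ only on $D'$. Lemma 6 requires no continuity, so applying it twice gives
$$\operatorname{TV}(\mathbb P_r,\mathbb P_{r'})\le6\sqrt{\mathbb E_r[n_D]/\nu}+6\sqrt{\mathbb E_{r'}[n_{D'}]/\nu}.$$

The end of $X'$ is the start of $P$. By (R2), success on $r'$ thus forces $\hat\theta\in D$. Using (7) and Jensen's inequality,
$$\frac23\le\mathbf E\,\mathbb P_{r'}(\hat\theta\in D)\le\frac CN+12\sqrt{\frac{CT}{N\nu}}.$$
Since $N=\ell^{k-1}\asymp\varepsilon^{-(k-1)/s}$, we conclude that $T\ge c\nu N_k(\varepsilon)$. ∎

## Appendix D. Proof of the Cost of Discarding Signs

The law of $|R(\theta)|^2$ depends only on $|r(\theta)|$. A procedure that discards signs therefore behaves identically on $r$ and on $r^\flat=(|r|,0,\dots,0)$. The reductions in C.1 preserve this kind of procedure.

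If $k=m=d=1$, use the family (4). Each $r_j^\flat$ equals one common function outside its own interval, and differs from it by at most $2\varepsilon$. Inequality (2) applies with $M\asymp\varepsilon^{-1/s}$.

In cases (I) and (II), take each $v\in V$, choose any labeling in $\mathcal L(P(0,v))$, and let $r_v$ be its residual. Put $D_v=\{\theta:v\in S(\theta)\}$.

Where $\chi(|p|)>0$, the $w$-neighborhood lies in $A$, so all the $r_v$ coincide. Where $\chi(|p|)=0$, we have $|r_v|\le4\varepsilon$, with equality outside $D_v$. Thus each $r_v^\flat$ differs from one common function only on $D_v$, and by at most $4\varepsilon$.

By (5), the sets $D_v$ have bounded overlap. By (R2), success on $r_v$ requires an output in $D_v$. Inequality (2) with $M=\ell^k$ gives $T\ge c\nu\varepsilon^{-k/s}$. ∎

## References

1. Y. Jeon and S. Shashaani. Root finding and metamodeling for rapid and robust computer model calibration. arXiv:2603.23790, 2026.
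2. M. C. Kennedy and A. O'Hagan. Bayesian calibration of computer models. *J. R. Stat. Soc. B* 63, 2001.
3. R. Tuo and C. F. J. Wu. Efficient calibration for imperfect computer models. *Ann. Statist.* 43, 2015.
4. B. Ankenman, B. L. Nelson, and J. Staum. Stochastic kriging for simulation metamodeling. *Oper. Res.* 58, 2010.
5. M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity* 5, 1989.
6. X. Chen and X. Deng. Matching algorithmic bounds for finding a Brouwer fixed point. *J. ACM* 55, 2008.
7. X. Chen and S.-H. Teng. Paths beyond local search: a nearly tight bound for randomized fixed-point computation. arXiv:cs/0702088, 2007.
8. A. Hollender, C. Lawrence, and E. Segal-Halevi. Computing approximate roots of monotone functions. arXiv:2310.07333, 2023.
9. R. M. Karp and R. Kleinberg. Noisy binary search and its applications. *Proc. SODA*, 2007.
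10. Y. Wang, S. Balakrishnan, and A. Singh. Optimization of smooth functions with noisy observations: local minimax rates. *IEEE Trans. Inform. Theory* 65, 2019.
11. P. Franek and M. Krčál. Robust satisfiability of systems of equations. *J. ACM* 62, 2015.
12. P. Franek, M. Krčál, and H. Wagner. Solving equations and optimization problems with uncertainty. arXiv:1607.06344, 2016.
13. S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM J. Comput.* 35, 2006.
14. M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek, and U. Wagner. Polynomial-time computation of homotopy groups and Postnikov systems in fixed dimension. arXiv:1211.3093, 2012.
15. J.-P. Serre. Groupes d'homotopie et classes de groupes abéliens. *Ann. of Math.* 58, 1953.
16. A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.
17. J. P. May. *Simplicial Objects in Algebraic Topology*. Van Nostrand, 1967.
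18. S. O. Ivanov, R. Mikhailov, and J. Wu. On nontriviality of homotopy groups of spheres. arXiv:1506.00952, 2015.
19. L. Vokřínek. Decidability of the extension problem for maps into odd-dimensional spheres. *Discrete Comput. Geom.* 57, 2017.
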